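# Count-Free Exploration in Budgeted Cache Placement: A Sharp Factor of Four

Claude

*Autonomous unpublished manuscript*

**Abstract**—In learning-aided cache placement, a virtual queue enforces the storage budget, and a confidence radius computed from observation counts drives exploration. Gao *et al.* found in simulations that their scheme CPHBL loses little when the radius is removed, and credited its control phase with the exploration. We ask whether a controller can take over this task when it sees the empirical popularities, the queue and the clock, but no counts. We show that the queue alone incurs linear regret. A fixed timetable of trial placements restores logarithmic regret without knowledge of the gaps or the horizon, with exactly four times the Lai–Robbins constant. No timetable whose regret has an asymptotic constant achieves a smaller factor. The number four is the best constant in Hardy's inequality. A bursty timetable, whose normalized regret oscillates, reduces the factor to three, but no timetable reaches 7/6.

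## I. Introduction

An edge server pays for the storage it uses, and it learns the popularity of a file only while that file is cached. Gao *et al.* [1] address both issues with a scheme called CPHBL. Its learning procedure adds to each empirical popularity a confidence radius, determined by the number of offline and online observations of the file. Its control procedure converts the backlog of a virtual queue into a storage price and solves a knapsack problem at that price.

In their experiments, deleting the radius barely changes the regret. They attribute this to exploration enforced by the control phase. This suggests the following question.

*Can the controller do the exploring without knowing how many observations lie behind each estimate, and at what cost?*

Such a controller faces two difficulties. First, it must treat an unpopular file and an unlucky popular file alike whenever their estimates agree. Second, an empirical mean has inertia. Once misleading observations have accumulated, even mildly unfavorable new ones keep a popular file out of the cache. Our contributions are as follows.

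- ◇ **Problem Formulation:** We define count-free schemes in the model of [1]. They explore a file with a probability that is a prescribed function of time and of its estimated distance below the storage price.

- ◇ **Algorithm Design:** We propose *CPCS* (Cache Placement with Clock-driven Sweeps). It keeps the queue and the knapsack step of CPHBL and replaces the confidence radius by a deterministic timetable.

- ◇ **Theoretical Analysis:** Let $C^*\log T$ be the optimal asymptotic regret when counts may be used. With a steady timetable, the regret of CPCS is $(4+o(1))C^*\log T$. The factor 4 is optimal among count-free schemes whose regret has an asymptotic constant. Both directions come from Hardy's inequality.

- ◇ **Benefit of Bursts:** A bursty timetable has regret at most $(3+o(1))C^*\log T$. Every count-free scheme loses a factor greater than $7/6$, so none is asymptotically optimal.

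Section II reviews earlier work. Section III sets up the problem, Section IV describes CPCS, and Section V states the results. Section VI concludes, and the appendices contain the proofs.

**Table I. Comparison with related works**

| Scheme | Budget | Uses counts | Tuned with | Cumulative regret |
|---|---|---|---|---|
| CPHBL [1] | • | • | | $O(T/V+\sqrt{T\log T})$ |
| Budgeted KL-UCB [3] | • | • | | $\sim C^*\log T$, optimal |
| $\varepsilon$-greedy [10] | | | gap | $O(\log T)$ |
| Boltzmann, common temperature [11] | | | gap, horizon | $O(\log T)$ |
| CPCS, steady | • | | | $\sim 4C^*\log T$, sharp |
| CPCS, bursty | • | | | $\le(3+o(1))C^*\log T$ |

## II. Related Work

**Learning under Long-Term Constraints:** Virtual queues [4] have been combined with confidence bounds in [1], [5], [6], with regret guarantees of square-root type. Huang and Neely [7] showed that the scaled backlog stays near a Lagrange multiplier, and our Lemma 1 is a pathwise version of that idea. For a budget imposed in expectation in each round, Luedtke *et al.* [3] extended the Lai–Robbins bound [2] and attained it with KL-UCB [8] and Thompson sampling. Our benchmark $C^*$ and our regret decomposition are adapted from their work. All of these learning schemes use counts.

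**Exploration without Counts:** Greedy rules fail with positive probability even when given initial data [9]. Decaying $\varepsilon$-greedy has logarithmic regret when tuned with the gap [10]. The closest work is that of Cesa-Bianchi *et al.* [11]. They exhibited failures of monotone Boltzmann schedules, gave a schedule tuned with the gap and the horizon, and removed the tuning by introducing counts. A common temperature has also been studied in Bayesian bandits with many arms [12].

**Constant-Factor Losses:** Explore-then-commit loses a factor of two on two Gaussian arms [13]. Our sweeps resemble elimination rounds [14], and our bursty timing is that of the exponential doubling trick [14], [15]. Besson and Kaufmann [15] bound the loss of that trick by $\min_{r>1}r^2/(r-1)=4$. That factor arises from restarts and has a different origin from ours.

**Novelty of Our Work:** To our knowledge, no sharp regret constant was known for exploration driven only by estimates and a clock. Our lower bound covers arbitrary randomized and non-monotone timetables. The main new tool is Lemma 3, a large deviation form of the Hardy–Copson inequality [16], [17]. Table I summarizes the comparison.

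## III. System Model and Problem Formulation

### A. Basic Model

The problem in [1] decouples across servers, so we consider one server. There are $F$ files with positive integer sizes $L_f\le L_{\max}$, and the capacity is $M<\sum_fL_f$. In slot $t=0,1,\dots$ the server chooses $X_f(t)\in\{0,1\}$ subject to
$$C(t)\triangleq\sum_fL_fX_f(t)\le M.$$
We normalize the unit storage cost to one. The time average of $C(t)$ must not exceed a budget $b>0$, which is tracked by the virtual queue
$$Q(0)=0,\qquad Q(t+1)=[Q(t)-b]^++C(t).\tag{1}$$

We assume that $b$ is not an integer and that $M\ge b+2L_{\max}$. The first condition excludes a degenerate optimum, and the second leaves room for a trial file. Let $\kappa$ be the distance from $b$ to the nearest integer.

### B. File Popularity

There are $K$ independent users whose requests are i.i.d. over slots. The requests of one user for different files may be dependent. Let $D_f(t)$ be the *fraction* of users who request file $f$, and let $d_f=\mathbb E[D_f(t)]\in(0,1)$. The server observes $D_f(t)$ only if $X_f(t)=1$. It also holds $H_f\ge0$ independent historical observations of file $f$.

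We list the observations of $f$, historical ones first, as an i.i.d. sequence $\xi_{f,1},\xi_{f,2},\dots$ with running means $\bar\xi_{f,k}$. Let $n_f(t)$ be the number available at the start of slot $t$. The estimate is $\bar d_f(t)=\bar\xi_{f,n_f(t)}$, with $\bar\xi_{f,0}=1$.

For the analysis, number the files by decreasing popularity and put $S_j=L_1+\dots+L_j$. The *marginal file* is the index $m$ with $S_{m-1}<b<S_m$. Our assumptions give $m+2\le F$. Put
$$\lambda=d_m,\qquad \Delta=\min_{f\ne m}|d_f-\lambda|.$$
An *instance* is a demand law with distinct popularities and $\lambda<1/2$. It is *binomial* if the files are independent and $KD_f(t)\sim\mathrm{Bin}(K,d_f)$. Our upper bounds hold on all instances, and our lower bounds use only binomial ones.

### C. Regret

It is optimal to cache files $1,\dots,m-1$ in every slot and to spend the remaining budget on file $m$. The resulting hit reward per user and slot is $R^*=\lambda b+\sum_{f<m}L_f(d_f-\lambda)$. We define the cumulative regret by $Reg(T)=\mathbb E[r(T)]$, where
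$$r(T)=TR^*-\sum_{t<T}\sum_fL_fd_fX_f(t)+\lambda Q(T).$$
Up to normalization, this is the regret of [1] plus a charge for the unpaid backlog. The charge prevents a scheme from gaining by overspending. By (1),
$$\sum_{t<T}C(t)=bT+Q(T)-\sum_{t<T}[b-Q(t)]^+.\tag{2}$$
Hence $r(T)$ is a sum of nonnegative terms:
$$r(T)=\sum_{t<T}\Big(\sum_{f<m}L_f(d_f-\lambda)(1-X_f(t))+\sum_{f>m}L_f(\lambda-d_f)X_f(t)+\lambda[b-Q(t)]^+\Big).\tag{3}$$

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. Put $I(x,y)=K\,\mathrm{kl}(x,y)$ if $x<y$, and $I(x,y)=0$ otherwise. The Lai–Robbins constant is
$$C^*=\sum_{f>m}\frac{L_f(\lambda-d_f)}{I(d_f,\lambda)}.$$

### D. Problem Formulation

We let the parameter $V$ of [1] grow with time. Fix any positive nondecreasing sequence with $V_t\to\infty$ and $V_{t+1}-V_t\to0$. The storage price and its running average are
$$p(t)=\frac{Q(t)}{V_t},\qquad \bar p(t)=\frac1t\sum_{s<t}\min\{p(s),\tfrac12\},\qquad \bar p(0)=\tfrac12 .$$

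A *gap function* is a continuous map $G:[0,1]\times[0,\frac12]\to[0,\infty)$ such that $G(x,p)$ is nondecreasing in $p$, nonincreasing in $x$, and strictly decreasing in $x$ on $[0,p]$. Examples are $[p-x]^+$ and $I(x,p)$.

In slot $t$ the controller may make an *offer* $(J_t,Y_t)$, consisting of a file and a radius in $[0,\infty]$. The offer is *accepted* if
$$G(\bar d_{J_t}(t),\bar p(t))\le Y_t.\tag{4}$$
The placement then solves the knapsack problem of [1] with plain empirical means:
$$\text{maximize }\sum_fL_f\big(\bar d_f(t)-p(t)\big)X_f(t)\quad\text{subject to } C(t)\le M.\tag{5}$$
An accepted offer adds the constraint $X_{J_t}(t)=1$. Ties are broken by a fixed rule.

A scheme is **count-free** if its offers satisfy two conditions:

1. They have laws fixed in advance, and are independent across slots and independent of all observations.
2. Their expected number before slot $T$ is $o(T)$.

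Making no offers gives the greedy variant of [1] with $\varepsilon=0$. Infinite radii give decaying $\varepsilon$-greedy exploration. Exponentially distributed radii with $G=[p-x]^+$ give Boltzmann acceptance probabilities.

The *window ratio* of a scheme is the least $c\le\infty$ such that, on every binomial instance and for every $\sigma\in[0,1)$,
$$\limsup_{T\to\infty}\frac{Reg(T)-Reg(T^\sigma)}{\log T}\le c\,(1-\sigma)\,C^*.\tag{6}$$
Non-integer times are rounded down. The *overall ratio* is defined in the same way using $\sigma=0$ only. The two ratios coincide if $Reg(T)/\log T$ has a finite limit on every binomial instance. We ask how small they can be for a count-free scheme.

## IV. Algorithm Design

### A. Clock-Driven Sweeps

CPCS uses $G=I$ and a timetable $(t_j,a_j)_j$. Put $\ell_j=\lceil t_j^{1/3}\rceil$. Sweep $j$ starts in slot $t_j$ and offers each file the radii
$$\frac{a_j}{0}=\infty,\quad\frac{a_j}{1},\quad\frac{a_j}{2},\quad\dots,\quad\frac{a_j}{\ell_j-1}$$
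in this order. Thus the position within a sweep stands in for the count. Offers are spaced $\ell_j$ slots apart, so that the queue can absorb them.

**Algorithm 1: CPCS in slot $t$**

1. Compute $p(t)$ and $\bar p(t)$.
2. If $t=t_j+\ell_j(Fi+f-1)$ for some $j$, some $0\le i<\ell_j$ and some file label $1\le f\le F$, offer $(f,a_j/i)$ and apply the test (4).
3. Solve (5), forcing the offered file into the cache if the offer was accepted.
4. Update the estimates of the cached files, and update the queue by (1).

As in [1], dynamic programming carries out a slot in $O(FM)$ operations.

### B. Choice of Timetable

A timetable is *admissible* if $a_j\to\infty$, $F\ell_j^2\le t_j$, $t_{j+1}\ge3t_j$, and there are indices $j(n)\le n$ such that
$$\frac{\ell_{j(n)}}{\log t_{n+1}}\to\infty,\qquad\liminf_{n\to\infty}\frac{a_n+\frac14\sum_{j=j(n)}^{n-1}a_j}{\log t_{n+1}}\ge1.\tag{7}$$
In particular, sweep $j$ ends before slot $2t_j$. We use two timetables, each with finitely many initial sweeps omitted.

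- ◇ *Steady:* $t_j=\lceil e^{j^2}\rceil$ and $a_j=8j$.
- ◇ *Bursty:* $t_j=\lceil e^{(3/2)^j}\rceil$ and $a_j=(3/2)^j$.

Both are admissible with $j(n)=\lceil\sqrt n\,\rceil$. Indeed, the second numerator in (7) is asymptotic to $n^2$ and to $(3/2)^{n+1}$, respectively.

For comparison, the *counting variant* uses the slots of the steady timetable, but in sweep $j$ it offers file $f$ the KL-UCB radius $(\log t_{j+1})/n_f(t)$. It is not count-free.

## V. Performance Analysis

### A. Storage Cost Constraint

**Theorem 1.** *Under CPCS with an admissible timetable, and under the counting variant, there is a constant $c_0$ such that on every sample path and for every $T$,*
$$\sum_{t<T}C(t)-bT\le Q(T)\le V_T+c_0 .$$

See Appendix A for the proof.

*Remark 1:* The bound on overspending may grow arbitrarily slowly. If $V_t=o(\log t)$, the backlog charge is negligible, and Theorem 2 also holds for the uncharged regret of [1].

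### B. Regret Upper Bounds

**Theorem 2.** *On every instance and for any history sizes, CPCS with an admissible timetable satisfies*
$$Reg(T)\le(1+o(1))\,C^*\sum_{j:\,t_j<T}a_j.\tag{8}$$
*Moreover:*

*(a) With the steady timetable, $Reg(T)/\log T\to4C^*$.*

*(b) With the bursty timetable, $\limsup Reg(T)/\log T\le3C^*$.*

*(c) For the counting variant, $\limsup Reg(T)/\log T\le C^*$.*

Appendix C proves Theorem 2, using the inequality established in Appendix B.

*Remark 2:* The timetable $t_j=\lceil e^{j!}\rceil$, $a_j=(j+1)!$ is admissible for large $j$, with $j(n)=n$. By (8), it attains the constant $C^*$ along the horizons $T=t_j$. The losses below therefore arise because a scheme must perform well at all horizons.

### C. Regret Lower Bounds

**Theorem 3.** *Fix any system as in Section III, any history sizes and any gap function.*

*(a) The scheme without offers has $Reg(T)=\Omega(T)$ on every binomial instance. This also holds for a constant parameter $V>2b/d_2$.*

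*(b) Every count-free scheme has window ratio at least $4$.*

*(c) Every count-free scheme has overall ratio greater than $7/6$.*

See Appendix D for the proof.

*Remark 3-1:* By Theorems 2(a) and 3(b), **the best window ratio of a count-free scheme is exactly 4**. The same holds for the overall ratio among schemes whose normalized regret converges. In particular, the normalized regret of the bursty timetable must oscillate on some instance. Without convergence, we show only that the best overall ratio lies in $[7/6,3]$.

*Remark 3-2:* The factor has a simple explanation. Suppose that after $k$ observations the estimate of a popular file lies $z_k\propto k^{-1/2}$ below the price. To maintain this, new observations need to fall short by only $(kz_k)'=z_k/2$. Relative entropy is locally quadratic, so each one carries a quarter of the evidence that the estimate suggests. A count-free controller cannot recognize this situation, and must sample four times as often to be safe.

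*Remark 3-3:* Part (a) is compatible with the experiments of [1]. The failure event can be very unlikely when the history is long.

## VI. Conclusion

We asked whether the control phase of a budgeted cache can replace count-based exploration. The virtual queue cannot do so alone. A timetable of trial placements can, and its optimal cost over all time windows is four times the Lai–Robbins regret. Bursts lower the cost for total regret but cannot remove it. Our results are asymptotic, and the exact overall ratio remains open.

## Appendix A: Queue Dynamics and Proof of Theorem 1

Every solution of (5) has two properties.

**(P1)** A cached file that was not forced has $\bar d_f(t)\ge p(t)$.

**(P2)** An uncached file with $\bar d_f(t)>p(t)$ does not fit, that is, $C(t)+L_f>M$.

By (P2),
$$\bar d_f(t)>p(t)\text{ for all }f\le m\quad\Longrightarrow\quad C(t)\ge\min\{S_m,M-L_{\max}\}\ge b+\kappa.\tag{9}$$

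**Lemma 1.** *Fix $x\in(0,1]$, $\varepsilon>0$, and a set $\mathcal O$ of slots that is empty or has consecutive gaps tending to infinity. There is a constant $c_0$ such that the following holds on every sample path, for every $T\le\infty$ and every set $\mathcal E$ of slots.*

*(a) Suppose that $C(t)\le b-\kappa$ whenever $t<T$, $t\notin\mathcal O\cup\mathcal E$ and $p(t)>x$. Then $p(t)>x+\varepsilon$ in at most $c_0(1+|\mathcal E|)$ slots $t<T$. If $\mathcal E=\emptyset$, then $Q(t)\le xV_t+c_0$ for all $t<T$.*

*(b) Suppose that $C(t)\ge b+\kappa$ whenever $t<T$, $t\notin\mathcal E$ and $p(t)<x$. Then $p(t)<x-\varepsilon$ in at most $c_0(1+|\mathcal E|)$ slots $t<T$.*

*Proof.* Consider a nonnegative sequence satisfying
$$U(t+1)\le[U(t)-\kappa/2]^++2M\,\mathbf 1\{t\in\mathcal E\},\qquad t_0\le t<T.\tag{10}$$
Summation shows that $U(t)\ge\kappa/2$ in at most $2(U(t_0)+2M|\mathcal E|)/\kappa$ of these slots.

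(a) Put $U(t)=[Q(t)-xV_t-M]^+$. We always have $U(t+1)\le U(t)+M$. If $p(t)\le x$, then $U(t+1)=0$. If $p(t)>x$ and $t\notin\mathcal O\cup\mathcal E$, then $Q(t+1)\le\max\{Q(t),b\}-\kappa$. Therefore
$$U(t+1)\le[U(t)-\kappa]^++2M\,\mathbf 1\{t\in\mathcal O\cup\mathcal E\}.$$
Let $U_{\mathcal E}$ and $U_{\mathcal O}$ start at zero and satisfy (10) with equality, for the sets $\mathcal E$ and $\mathcal O$ respectively. By induction, $U\le U_{\mathcal E}+U_{\mathcal O}$. The sequence $U_{\mathcal O}$ is bounded because the gaps of $\mathcal O$ diverge.

Hence $Q(t)\le xV_t+O(1)$ outside at most $4M|\mathcal E|/\kappa$ slots. Both claims follow, since $V_t\to\infty$.

(b) Put $U(t)=[xV_t-Q(t)-M]^+$, and choose $t_0$ so that $V_{t+1}-V_t\le\kappa/2$ for $t\ge t_0$. For such $t$ we always have $U(t+1)\le U(t)+M$. If $p(t)\ge x$, then $U(t+1)=0$. If $p(t)<x$ and $t\notin\mathcal E$, then $Q(t+1)\ge Q(t)+\kappa$. Thus (10) holds, and we conclude as in (a). ∎

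To prove Theorem 1, apply Lemma 1(a) with $x=1$, $\mathcal E=\emptyset$, and $\mathcal O$ the set of offer slots. By (P1), $C(t)=0$ whenever $p(t)>1$ and $t\notin\mathcal O$. This bounds $Q(T)$, and (2) gives the other inequality. ∎

## Appendix B: A Large Deviation Form of Hardy's Inequality

Throughout this appendix, $\gamma_j=1/4$ for $j<n$ and $\gamma_n=1$. The first lemma is the Hardy–Copson inequality with its boundary term retained. Its proof follows Elliott's telescoping argument; see [16].

**Lemma 2.** *Let $0=k_0<k_1<\dots<k_n$ be integers and put $w_j=k_j-k_{j-1}$. Let $u_j$ be the mean of the real numbers $x_1,\dots,x_{k_j}$. Then*
$$\sum_{i\le k_n}x_i^2\ge\sum_{j=1}^n\gamma_jw_ju_j^2 .$$

*Proof.* Let $e_j$ be the mean of the $x_i$ with $k_{j-1}<i\le k_j$. Put $u_0=0$ and $P_j=k_ju_j^2$. Then $\sum_ix_i^2\ge\sum_jw_je_j^2$ and $w_je_j=k_ju_j-k_{j-1}u_{j-1}$. Since $2u_{j-1}u_j\le u_{j-1}^2+u_j^2$,
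$$w_je_ju_j\ge\tfrac12(P_j-P_{j-1})+\tfrac12w_ju_j^2 .$$
Combining this with $e_j^2\ge e_ju_j-u_j^2/4$ and summing gives
$$\sum_{j<n}w_je_j^2\ge\tfrac12P_{n-1}+\tfrac14\sum_{j<n}w_ju_j^2 .$$
Finally, by the Cauchy–Schwarz inequality,
$$w_ne_n^2+\tfrac12P_{n-1}\ge\frac{k_n^2u_n^2}{w_n+2k_{n-1}}\ge w_nu_n^2 .\qquad∎$$

**Lemma 3.** *Fix a file with popularity $d$ and running means $\bar\xi_k$, and let $0<\mu<\min\{d,1/2\}$. There are $\eta,c_1>0$ with the following property. For every $n$ and all $a_1,\dots,a_n\ge0$, the probability that there exist integers $0=k_0<k_1<\dots<k_n$ with*
$$(k_j-k_{j-1})\,I(\bar\xi_{k_j},\mu)\ge a_j\qquad(1\le j\le n)\tag{11}$$
*is at most $c_1\exp\big(-(1+\eta)\sum_j\gamma_ja_j\big)$.*

*Proof.* Put $\mu'=\min\{d,1/2\}$. We begin with two facts about $I$.

First, $h=\sqrt{I(\cdot,\mu')}$ is convex on $[0,1]$. To see this, let $\phi(z)=\mathrm{kl}(\mu'-z,\mu')$. Then $\phi(0)=\phi'(0)=0$, and $\phi''(z)=1/((\mu'-z)(1-\mu'+z))$ is nondecreasing on $[0,\mu')$ because $\mu'\le1/2$. Hence
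$$\phi'(z)^2=2\int_0^z\phi'\phi''\le2\phi(z)\phi''(z),$$
which says that $\sqrt\phi$ is convex. Since $h$ is nonincreasing and vanishes on $[\mu',1]$, it is convex on $[0,1]$.

Second, there are $\eta,\delta>0$ such that
$$I(y,\mu')\ge(1+\eta)I(x,\mu)\quad\text{whenever }|x-y|\le\delta.\tag{12}$$
This is trivial for $x\ge\mu$. On $[0,\mu]$ it follows from uniform continuity, because $I(x,\mu')-I(x,\mu)$ has a positive minimum there.

Now let $E$ be the event that (11) holds for some sequence with $k_n\le\bar k$. It suffices to bound $\Pr(E)$ uniformly in $\bar k$, and we may assume $\Pr(E)>0$. Following [18], let $\tilde P$ be the law of $\xi_1,\dots,\xi_{\bar k}$ conditioned on $E$. Put $q_i=\tilde{\mathbb E}[\xi_i\mid\xi_1,\dots,\xi_{i-1}]$, and let $\bar q_k$ denote the running means of the $q_i$.

Independence of the users and the AM–GM inequality give $\mathbb E[e^{sK\xi_1}]\le(1-d+de^s)^K$ for all real $s$. By the variational formula for relative entropy, any law with mean $q$ has divergence at least $K\,\mathrm{kl}(q,d)\ge h(q)^2$ from the law of $\xi_1$. The chain rule then gives
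$$\log\frac1{\Pr(E)}=\mathrm{KL}(\tilde P\,\|\,P)\ge\tilde{\mathbb E}\sum_{i\le\bar k}h(q_i)^2.\tag{13}$$

For each outcome in $E$, choose a sequence $(k_j)$ satisfying (11). Applying Lemma 2 to $x_i=h(q_i)$, then Jensen's inequality, and then (12), we obtain
$$\sum_{i\le\bar k}h(q_i)^2\ge\sum_j\gamma_jw_jI(\bar q_{k_j},\mu')\ge(1+\eta)\Big(\sum_j\gamma_ja_j-I(0,\mu)\sum_{k\le\bar k}k\,\mathbf 1\{|\bar\xi_k-\bar q_k|>\delta\}\Big).$$
The last step uses that the $k_j$ are distinct and that $\gamma_jw_j\le k_j$.

Under $\tilde P$, the variables $\xi_i-q_i$ are martingale differences. By the Azuma–Hoeffding inequality, the last sum has expectation at most $\sum_{k\ge1}2ke^{-2k\delta^2}<\infty$. Substituting into (13) proves the lemma. ∎

## Appendix C: Proof of Theorem 2

Fix $0<\varepsilon<\frac15\min\{\Delta,\frac12-\lambda\}$, and let $\mathcal O$ be the set of offer slots. Let $N\ge1$ be the least integer such that $|\bar\xi_{f,k}-d_f|\le\varepsilon$ for all $f$ and all $k\ge N$. By Hoeffding's inequality, $N$ has an exponential tail.

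Call file $f$ *settled* in slot $t$ if $n_f(t)\ge N$, and let $\tau_f$ be the first such slot. Let $\mathcal E_0$ be the set of slots in which some unsettled file is cached. Then $|\mathcal E_0|\le FN$.

### A. Bounding the Settling Times

We show that $\mathbb E[\tau_f]<\infty$ for each $f\le m$. Put $x=\lambda+\varepsilon$ if $f<m$, and $x=d_{m+1}+\varepsilon$ if $f=m$. In both cases $\mu\triangleq x+2\varepsilon<\min\{d_f,1/2\}$.

Take $n$ large and consider the event $\{\tau_f>2t_n,\ N\le\ell_{j(n)}\}$. Let $t<2t_n$ be a slot outside $\mathcal O\cup\mathcal E_0$ with $p(t)>x$. File $f$ is not cached in this slot, because it is unsettled. By (P1), every cached file has popularity greater than $x-\varepsilon$. Hence only files $1,\dots,m-1$ can be cached, and $C(t)\le b-\kappa$. Lemma 1(a) now gives
$$\bar p(t)\le x+\varepsilon+\frac{c_0(1+F\ell_{j(n)})}{t_{j(n)}}\le\mu\qquad\text{for } t_{j(n)}\le t<2t_n .$$

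Each sweep $j\in[j(n),n]$ makes $\ell_j\ge N$ offers to $f$. Since $f$ remains unsettled, one of them is refused. Let $i_j\ge1$ be the index of the first refused offer, and let $k_j$ be the count of $f$ at that moment. Put $k_{j(n)-1}=0$.

The preceding $i_j$ offers of the sweep were accepted, so $k_j-k_{j-1}\ge i_j$. The refusal and the bound $\bar p\le\mu$ give $I(\bar\xi_{f,k_j},\mu)>a_j/i_j$. Thus (11) holds for the sweeps $j(n),\dots,n$. By Lemma 3 and (7), for large $n$,
$$\Pr(\tau_f>2t_n)\le\Pr(N>\ell_{j(n)})+c_1\exp\Big(-(1+\eta)\Big(a_n+\tfrac14\sum_{j=j(n)}^{n-1}a_j\Big)\Big)\le t_{n+1}^{-1-\eta/2}.$$

For the counting variant, a refusal in sweep $n$ gives $kI(\bar\xi_{f,k},\mu)>\log t_{n+1}$ for some $k$. Lemma 3 with a single block then yields the same bound. In either case,
$$\mathbb E[\tau_f]\le O(1)+\sum_n2t_{n+1}\cdot t_{n+1}^{-1-\eta/2}<\infty.$$

### B. Bounding the Price

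Let $\mathcal E$ consist of $\mathcal E_0$ and all slots before $\max_{f\le m}\tau_f$. Then $\mathbb E|\mathcal E|<\infty$. Outside $\mathcal E$, the files $1,\dots,m$ and all cached files are settled. In such a slot:

- if $p(t)>\lambda+\varepsilon$ and $t\notin\mathcal O$, then $C(t)\le b-\kappa$ by (P1);
- if $p(t)<\lambda-\varepsilon$, then $C(t)\ge b+\kappa$ by (9).

By Lemma 1, $|p(t)-\lambda|>2\varepsilon$ in only $O(1+|\mathcal E|)$ slots. Consequently, there is a constant $c_2$ such that
$$|\bar p(t)-\lambda|\le3\varepsilon\qquad\text{for all }t\ge c_2(1+|\mathcal E|).\tag{14}$$

Call a slot *regular* if $t\notin\mathcal E$, $|p(t)-\lambda|\le2\varepsilon$, $|\bar p(t)-\lambda|\le3\varepsilon$ and $(\lambda-2\varepsilon)V_t\ge b$. The expected number of other slots is finite, so they contribute $O(1)$ to the regret.

### C. Bounding the Regret

Consider the three terms of (3) in a regular slot. The third vanishes because $Q(t)\ge b$.

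By (P1), a file $f>m$ is cached only through an accepted offer. The cache therefore contains only files among $1,\dots,m$ and at most one other. Since $S_m+L_{\max}\le M$, property (P2) shows that every file $f<m$ is cached. So the first term vanishes too.

For the second term, an offer accepted by $f>m$ must have radius at least $y_f\triangleq I(d_f+\varepsilon,\lambda-3\varepsilon)>0$. Sweep $j$ contains at most $1+a_j/y_f$ such offers to $f$. Therefore
$$Reg(T)\le O(1)+\sum_{f>m}L_f(\lambda-d_f)\sum_{j:\,t_j<T}\Big(1+\frac{a_j}{y_f}\Big).$$
Since $a_j\to\infty$ and $\varepsilon$ is arbitrarily small, (8) follows.

For the bursty timetable, $\sum_{t_j<T}a_j\le3\log T$, which proves (b).

For the counting variant, a file $f>m$ accepts an offer in a regular slot before $T$ only while $n_f(t)\le(1+o(1))(\log T)/y_f$. This proves (c).

For the steady timetable, $\sum_{t_j<T}a_j\sim4\log T$, which gives the upper bound in (a). For the matching lower bound, note that every file accepts its first offer in each sweep. Hence $\bar d_f(t)\to d_f$ almost surely. Also $\bar p(t)\to\lambda$ almost surely, by (14). Thus, almost surely, each $f>m$ accepts $(1+o(1))a_j/I(d_f,\lambda)$ offers in sweep $j$. Fatou's lemma and (3) give $\liminf Reg(T)/\log T\ge4C^*$. ∎

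## Appendix D: Proof of Theorem 3

All instances in this appendix are binomial. The observation sequences of different files are then independent of each other and of the offers.

### A. Preliminaries and Part (a)

On every sample path,
$$r(T)\ge\Delta\big(\kappa T-L_fn_f(T)\big)\qquad\text{for each }f\le m.\tag{15}$$
For $f<m$ this follows from the first term of (3). For $f=m$, equation (2) gives
$$\sum_{t<T}\Big(\sum_{f'>m}L_{f'}X_{f'}(t)+[b-Q(t)]^+\Big)\ge(b-S_{m-1})T-L_mn_m(T),$$
and we use the other two terms of (3), together with $\lambda\ge\Delta$.

To *raise* a file $f>m$ means to move its popularity slightly above $\lambda$. The result is again an instance. In it, $f$ is ranked at or above the marginal file, so (15) applies to $f$ with the new value of $\Delta$.

We use two standard facts. A random walk with positive drift stays nonnegative forever with positive probability. Also, for any event $A$, data processing gives [19]
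$$\mathrm{KL}(\tilde P\,\|\,P)\ge\tilde P(A)\log\frac1{P(A)}-\log2.\tag{16}$$

To prove (a), choose $t_0$ so that $V_td_2/2>b$ for $t\ge t_0$. With positive probability, all running means of file 2 are at least $d_2/2$, and the first $H_1+t_0+2$ observations of file 1 are zero. Work on this event and let $t\ge t_0$.

If $Q(t)\le b$, then file 2 has positive weight in (5), so $C(t)>0$. If $Q(t)>b$, then $[Q(t)-b]^+>0$. Either way $p(t+1)>0$. By (P1), file 1 is cached at most once after slot $t_0$. Now (15) gives linear regret.

### B. Consequences of Logarithmic Regret

**Lemma 4.** *Suppose that a count-free scheme has regret $O(\log T)$ on every binomial instance. Then on each such instance:*

*(i) $\liminf Reg(T)/\log T\ge C^*$;*

*(ii) for every file $f$ and every $y>G(d_f,\lambda)$, as $t\to\infty$,*
$$\Pr(X_f(t)=1)\ge(1-o(1))\Pr(J_t=f,\ Y_t\ge y).$$

*Proof.* Part (i) is the Lai–Robbins argument. Let $f>m$ and $A=\{n_f(T)\le\sqrt T\}$. By (3), $\Pr(A)\to1$. After raising $f$ to $d_f'$, inequality (15) shows that $A$ has probability $O((\log T)/T)$. The divergence between the two runs is $\mathbb E[n_f(T)]\,I(d_f,d_f')$, and by (16) it is at least $(1-o(1))\log T$. Let $d_f'\downarrow\lambda$ and use (3).

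For (ii), we first show that every file is cached infinitely often almost surely. For $f\le m$ this follows from (15). For $f>m$, the event $\{\sup_tn_f(t)\le k\}$ depends on the observations of $f$ only through the first $k$. If it had positive probability, it would still have positive probability after raising $f$. This would contradict (15).

Hence all estimates converge almost surely. Apply Lemma 1(a) with $x=\lambda+\varepsilon$ and $\mathcal O=\emptyset$. Take $\mathcal E$ to be the slots before $T$ that contain an offer or an estimation error greater than $\varepsilon$. Since $|\mathcal E|/T\to0$ in probability, we obtain $\Pr(\bar p(T)\le\lambda+3\varepsilon)\to1$ for every small $\varepsilon>0$.

It follows that $\Pr\big(G(\bar d_f(t),\bar p(t))\le y\big)\to1$. The offer in slot $t$ is independent of this event, which proves (ii). ∎

### C. Hiding a Popular File

**Lemma 5.** *Let $0=\sigma_0<\dots<\sigma_n=1$. Suppose that a count-free scheme satisfies, on every binomial instance,*
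$$\limsup_{T\to\infty}\frac{Reg(T^{\sigma_j})-Reg(T^{\sigma_{j-1}})}{\log T}\le\Gamma_jC^*\qquad(1\le j\le n).$$
*Let $0=k_0<k_1<\dots<k_n$ and $z_1\ge\dots\ge z_n>0$ be real numbers with $(k_j-k_{j-1})z_j^2\ge\Gamma_j$ for all $j$. Then, with $k_0z_0=0$,*
$$\Phi\triangleq\sum_{j=1}^n\frac{(k_jz_j-k_{j-1}z_{j-1})^2}{k_j-k_{j-1}}\ge1 .$$

*Proof.* The hypothesis gives logarithmic regret, so Lemma 4 applies. Suppose that $\Phi<1$. Put $w_j=k_j-k_{j-1}$ and $e_j=(k_jz_j-k_{j-1}z_{j-1})/w_j$, so that $\Phi=\sum_jw_je_j^2$. After multiplying all $k_j$ by a factor slightly above one, we still have $\Phi<1$, and there is $\theta\in(0,1)$ with $\theta^2w_jz_j^2>\Gamma_j$ for all $j$.

Fix an instance, keep its numbering, and let $f=m+1$. Only $d_f$ will be varied. Put $v=2\lambda(1-\lambda)/K$. *Window $j$* consists of the slots from $T^{\sigma_{j-1}}$ up to, but excluding, $T^{\sigma_j}$.

*Step 1: Large radii are offered rarely.* Take $d_f=\lambda-z$ with $z$ small. On this instance,
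$$\nu(z)\triangleq\frac{C^*}{L_fz}=\frac1{I(\lambda-z,\lambda)}+O(1/z)=\frac{v+o(1)}{z^2}\qquad(z\to0).$$
Let $y>G(\lambda-z,\lambda)$. By (3) and Lemma 4(ii), the expected number of offers to $f$ in window $j$ with radius at least $y$ is at most
$$(\Gamma_j\nu(z)+o(1))\log T\qquad(T\to\infty).\tag{17}$$
The laws of the offers do not depend on the instance, so (17) holds whatever the true value of $d_f$.

Fix $s>0$ so small that Step 1 applies to each $z=\theta sz_j$, that $d_f=\lambda+s^2$ raises $f$, that all the numbers $\lambda-sz_j$ and $\lambda-se_j$ lie in $(0,1)$, and that
$$\Gamma_j\,\nu(\theta sz_j)<\frac{vw_j}{s^2}\ \text{ for all }j,\qquad\Phi_s\triangleq\frac v{s^2}\sum_jw_jK\,\mathrm{kl}(\lambda-se_j,\lambda+s^2)<1.\tag{18}$$
This is possible by the choice of $\theta$, and because $\Phi_s\to\Phi$ as $s\to0$. Next fix $0<\varepsilon<sz_n/3$ so small that, for all $j$,
$$y_j\triangleq G(\lambda-sz_j+\varepsilon,\ \lambda-3\varepsilon)>G(\lambda-\theta sz_j,\ \lambda).$$

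Put $N_j=\lceil vk_js^{-2}\log T\rceil$. Let $O_T$ be the event that each window $j$ contains at most $N_j-N_{j-1}-\delta\log T$ offers to $f$ with radius at least $y_j$. The offers are independent. Hence (17), (18) and Chebyshev's inequality give $\Pr(O_T)\to1$ for some fixed $\delta>0$.

*Step 2: Misleading observations are not too rare.* From now on the true popularity is $d_f=\lambda+s^2$. Let $A_T$ be the event that
$$\bar\xi_{f,i}\le\lambda-sz_j+\varepsilon\qquad\text{for all } j\text{ and all }\sqrt{\log T}\le i\le N_j .$$
Let $\tilde P$ be the law under which the first $N_n$ observations of $f$ are independent normalized binomials, with mean $\lambda-se_j$ for $N_{j-1}<i\le N_j$.

Under $\tilde P$, the expected running mean is constant on the first block and monotone on each later block. At $i=N_j$ it equals $\lambda-sz_j+o(1)$. Since the $z_j$ are nonincreasing, it is at most $\lambda-sz_j+o(1)$ for all $i\le N_j$. Hoeffding's inequality and a union bound give $\tilde P(A_T)\to1$.

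The divergence of $\tilde P$ from the true law is $\Phi_s\log T+O(1)$. By (16),
$$\Pr(A_T)\ge T^{-\Phi_s-o(1)}.$$

*Step 3: The file stays hidden.* Let $B$ be the event that all running means of files $1,\dots,m$ are at least $\lambda-\varepsilon$. Its probability is positive and does not depend on $T$. On $B$, by (9) and Lemma 1(b), there is a deterministic bound on the number of slots that violate
$$p(t)\ge\lambda-2\varepsilon\quad\text{and}\quad\bar p(t)\ge\lambda-3\varepsilon.\tag{19}$$

Work on $A_T\cap B\cap O_T$ with $T$ large. We show by induction that $n_f\le N_j$ at the end of window $j$.

Consider a slot of window $j$ that satisfies (19) and has $\sqrt{\log T}\le n_f(t)\le N_j$. In this slot $\bar d_f(t)\le\lambda-sz_j+\varepsilon<p(t)$. By (P1) and (4), file $f$ can be cached only through an offer of radius at least $y_j$. Therefore, within window $j$ and while $n_f\le N_j$, file $f$ is cached at most
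$$N_j-N_{j-1}-\delta\log T+O(\sqrt{\log T})$$
times. Its count at the start of the window is at most $N_{j-1}$ if $j>1$, and at most $H_f+1$ if $j=1$. So the count cannot exceed $N_j$, which completes the induction.

Thus $n_f(T)\le N_n=O(\log T)$, and (15) gives $r(T)=\Omega(T)$ on $A_T\cap B\cap O_T$. These three events are independent, and $r(T)\ge0$ always. Hence
$$Reg(T)\ge T^{1-\Phi_s-o(1)},$$
which contradicts logarithmic regret. ∎

### D. Parts (b) and (c)

Suppose that (6) holds for all $\sigma$ with some finite $c>0$. Then the hypothesis of Lemma 5 holds with $\sigma_j=j/n$ and $\Gamma_j=c/n$. For $\rho\in(0,1)$, choose
$$z_j=\rho^j,\qquad k_j=\frac{c\,\rho^{-2j}}{n(1-\rho^2)}\qquad(1\le j\le n).$$
We have $(k_j-k_{j-1})z_j^2\ge c/n$, with equality for $j\ge2$. Lemma 5 yields
$$\frac{c}{n(1-\rho^2)}+\frac{n-1}{n}\cdot\frac{c}{(1+\rho)^2}\ge1 .$$
Letting $n\to\infty$ and then $\rho\to1$ gives $c\ge4$. This proves (b).

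Finally, suppose that the overall ratio is at most $7/6$. Take $n=2$ and $\sigma_1=2/3$. By Lemma 4(i), the hypothesis of Lemma 5 holds with
$$\Gamma_1=\frac76\cdot\frac23=\frac79,\qquad\Gamma_2=\frac76-\frac23=\frac12 .$$
The choice $(z_1,z_2)=(1,1/2)$ and $(k_1,k_2)=(7/9,25/9)$ satisfies the conditions of that lemma, yet
$$\Phi=\frac79+\frac12\Big(\frac{11}{18}\Big)^2=\frac{625}{648}<1 .$$
This contradiction proves (c). ∎
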